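# Query Complexity of Discriminating Two Arbitrary Quantum Channels at Small Error Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuradha and Wilde gave lower and upper bounds on the number $n^*$ of adaptive queries needed to discriminate two quantum channels. Their bounds match for classical–quantum channels, but can be arbitrarily far apart in general. We determine $n^*$ for every pair of finite-dimensional channels, all priors $p\le q$, and all error probabilities $0<\varepsilon\le p/64$, up to a factor
$$O\big(\min\{\ln(p/\varepsilon),\ \ln n^*+\ln\ln(p/\varepsilon)\}\big).$$
The implied constant does not depend on the channels or their dimensions. The answer is the reciprocal of a channel quantity whose definition involves one copy of each channel. The same bounds hold for asymmetric discrimination. We also show that $n^*$ can be estimated to this accuracy by semidefinite programs whose size depends only polylogarithmically on $n^*$ and $1/\varepsilon$.

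## 1. Introduction

In binary channel discrimination, a black box implements a channel $\mathcal N$ with probability $p$ and a channel $\mathcal M$ with probability $q=1-p$. The query complexity $n^*$ is the least number of uses of the box that identifies it with error probability at most $\varepsilon$. For states, the corresponding sample complexity is known up to constants when $\varepsilon$ is a small fraction of the smaller prior [1–3]. Channels are harder to analyze because inputs can be entangled and can depend coherently on earlier outputs.

Nuradha and Wilde [1, Theorems 8 and 13] bounded $n^*$ by geometric and Petz-type channel quantities. For $p\le1/2$ and $\varepsilon<p/64$, their bounds imply
$$\frac{\lambda_*\ln(p/\varepsilon)}{-2\ln\widehat Q_{\lambda_*}(\mathcal N\|\mathcal M)}\le n^*\le\left\lceil\frac{2\lambda_*\ln(p/\varepsilon)}{-\ln Q_{\lambda_*}(\mathcal N\|\mathcal M)}\right\rceil,\qquad \lambda_*=\frac{\ln(q/\varepsilon)}{\ln(q/\varepsilon)+\ln(p/\varepsilon)}.\tag{1}$$
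They obtained matching bounds for classical and classical–quantum channels and asked for tighter results for larger classes. For general channels, both sides of (1) can be far from $n^*$ at once (Corollary 6).

Other work addresses particular regimes. Refs. [4, 5] give lower bounds based on the Bures distance. Duan, Feng, and Ying [6] settled the zero-error problem. Vence-Nogueira [7], correcting a dichotomy of Yu and Zhou [8], showed that for a fixed pair of distinct channels the error decays exponentially, decays doubly exponentially, or vanishes. The constants in that classification depend on the pair. The Stein exponent is now known to obey a strong converse [9, 10], and its computation is studied in [11]. To our knowledge, no earlier bounds nearly match uniformly over the channels, the priors, and the error probability.

**Contributions.** We define a quantity $\Delta$ (Definition 2) and prove that $n^*$ equals $1/\Delta$ up to a logarithmic factor (Theorem 3). The factor is constant when $\varepsilon/p$ is fixed, however small $p$ is (Corollary 4). The lower bound in (1) corresponds, up to a constant, to one feasible point in the definition of $\Delta$ (Proposition 5). We then treat asymmetric discrimination (Corollary 7) and give semidefinite programs that estimate $n^*$ (Theorem 8).

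The main new ingredient is the protocol for the upper bound. It proceeds in stages and passes one qubit between them. Each stage makes the two possible states of that qubit more distinguishable while keeping both almost pure.

*Note on the origin of the methods.* The two conditions defining $\Delta$ are approximate versions of the two obstacles to perfect discrimination in [6]; see also [7, 8]. Passing a pure pair between stages comes from [6], and starting from a pair too close to be told apart is used in [7]. Approximations of Stinespring operators in the two norms (2) appear in [9, 10]. Lemma 9 is an instance of the interpolation theory of 2-convex norms [12], and its proof uses the Wiener–Masani theorem as that theory does.

## 2. Preliminaries and Notations

All quantum systems are finite dimensional. We write $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt, and trace norms. Trace distance is normalized to lie in $[0,1]$. The channels $\mathcal N$ and $\mathcal M$ map $A$ to $B$, with dimensions $d_A$ and $d_B$.

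### 2.1 Quantum Information-Theoretic Quantities

In (1), $Q_\lambda(\rho\|\sigma)=\operatorname{Tr}[\rho^\lambda\sigma^{1-\lambda}]$, and $\widehat Q_\lambda(\rho\|\sigma)$ is the trace of the weighted geometric mean with weight $\lambda$ on $\rho$. The channel versions are infima over a common input with a reference system.

Let $\mathcal H$ be the space of operators from $A$ to $B$, with the Hilbert–Schmidt inner product. A *Kraus matrix* is a linear map $K:\mathbb C^r\to\mathcal H$, for any $r$. Its columns $K_1,\dots,K_r$ are the Kraus operators of a completely positive map with Choi operator $KK^\dagger$. Fix Kraus matrices $V$ of $\mathcal N$ and $W$ of $\mathcal M$.

For Kraus matrices with equally many columns, put $\langle K,K'\rangle:=\sum_iK_i^\dagger K_i'$, an operator on $A$. Define
$$\|K\|_{\rm op}:=\|\langle K,K\rangle\|^{1/2},\qquad \|K\|_{\mathcal N}:=\inf\{\lambda\ge0:KK^\dagger\le\lambda^2VV^\dagger\}.\tag{2}$$
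The first is the norm of the Stinespring operator $\sum_iK_i\otimes|i\rangle$. The second equals $\min\{\|C\|:K=VC\}$, and it is infinite if some column lies outside the Kraus span of $\mathcal N$. Always $\|K\|_{\rm op}\le\|K\|_{\mathcal N}$.

Let $\mathbb T$ be the unit circle with normalized measure, and let $J_\theta=\{e^{it}:|t|\le\pi\theta\}$ for $\theta\in(0,1]$. We write $H^t$ for the Hardy spaces of the disc. The complex interpolation norm between the two norms in (2) is
$$\|K\|_{\theta,\mathcal N}^2:=\inf\left\{\int_{\mathbb T\setminus J_\theta}\|K(z)\|_{\rm op}^2+\int_{J_\theta}\|K(z)\|_{\mathcal N}^2\ :\ K(\cdot)\in H^2,\ K(0)=K\right\}.\tag{3}$$
Since $K(0)=\int K(z)$, we have $\|K\|_{\rm op}\le\|K\|_{\theta,\mathcal N}$. The squares of the norms in (2) are subadditive under concatenation of columns, and hence so is (3). The same definitions apply to $\mathcal M$.

We use the following known facts.

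- **(F1)** A vector-valued $g\in H^t$, $t>0$, satisfies $\ln\|g(0)\|\le\int\ln\|g\|$. If $g$ vanishes on an arc, then $g=0$. If $w\in L^2(\mathbb T)$ is bounded below by a positive constant, there is an outer function $h$ with $|h|=w$ on $\mathbb T$, $1/h\in H^\infty$, and $h(0)=\exp\int\ln w$.
- **(F2)** [13] If $Q$ is a measurable matrix function on $\mathbb T$ with $cI\le Q\le c'I$ and $c>0$, then $Q=\mathsf A^\dagger\mathsf A$ almost everywhere, for some $\mathsf A$ with $\mathsf A,\mathsf A^{-1}\in H^\infty$.
- **(F3)** [14] For $S,T\ge0$, some projection $Q$ satisfies $\operatorname{Tr}[(I-Q)S]+\operatorname{Tr}[QT]\le\|\sqrt S\sqrt T\|_1$.
- **(F4)** [6] Let $\psi,\phi$ be unit vectors. Suppose that subspaces $\mathcal K_1,\mathcal K_2$ satisfy $|\langle x|y\rangle|\le|\langle\psi|\phi\rangle|$ for all unit $x\in\mathcal K_1$ and $y\in\mathcal K_2$. Then one channel maps every state on $\mathcal K_1$ to $\psi$ and every state on $\mathcal K_2$ to $\phi$.

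### 2.2 Setup

We use the adaptive model of [1], which allows arbitrary channels and unrestricted quantum memory between queries. The type I error is the probability of guessing $\mathcal M$ when the channel is $\mathcal N$. The type II error is the reverse.

By purification, a $k$-query protocol can be taken to start from a vector, apply isometries between queries, and end with a projection $Q$ that means "guess $\mathcal N$." Replace the queries by operators $x_1,\dots,x_k\in\mathcal H$. The final vector is multilinear in them, so it defines a linear *output map* $\mathsf O$ on $\mathcal H^{\otimes k}$. Under $\mathcal N$, the final state is $\Psi\Psi^\dagger$ with $\Psi=\mathsf OV^{\otimes k}$.

Several $k$-query protocols can be run in direct sum by controlling their isometries on a label kept in memory. The direct sum still makes only $k$ queries.

## 3. Problem Statement for Query Complexity

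**Definition 1 (Query complexity [1]).** The symmetric query complexity $n^*(p,\mathcal N,q,\mathcal M,\varepsilon)$ is the least $n\in\mathbb N$ for which some $n$-query protocol has average error probability at most $\varepsilon$. The asymmetric query complexity $n^*(\mathcal N,\mathcal M,\varepsilon_1,\varepsilon_2)$ is the least $n$ for which some protocol has type I error at most $\varepsilon_1$ and type II error at most $\varepsilon_2$.

**Definition 2.** For Kraus matrices $K,K'$ with equally many columns, let
$$d(K,K'):=\begin{cases}\min\{\|\langle K,K'\rangle-I\|,\ \|K-K'\|_{\rm op}\}&\text{if }\langle K,K\rangle\ge I,\\ \|\langle K,K'\rangle-I\|&\text{otherwise.}\end{cases}$$
For $\ln64\le a\le b$, define
$$\Delta_{a,b}(\mathcal N,\mathcal M):=\inf_{1\le s\le a}\ \inf_{K,K'}\ \max\left\{\frac{\ln\|K\|_{s/a,\mathcal N}}{s},\ \frac{\ln\|K'\|_{s/b,\mathcal M}}{s},\ e^s\,d(K,K')\right\}.\tag{4}$$
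For $n>0$, we call $(K,K')$ an *$(s,n)$-obstruction* if this maximum is at most $1/n$, that is, if
$$\|K\|_{s/a,\mathcal N}\le e^{s/n},\qquad\|K'\|_{s/b,\mathcal M}\le e^{s/n},\qquad d(K,K')\le e^{-s}/n.\tag{5}$$

The first two conditions say that $\mathcal N$ can imitate $K$, and $\mathcal M$ can imitate $K'$, at a controlled cost. The third says that the pair $(K,K')$ either nearly preserves inner products or nearly acts as one norm-nondecreasing operator. Taking $K=K'=0$ shows that $0\le\Delta_{a,b}\le e$.

## 4. Query Complexity of Channel Discrimination

### 4.1 Symmetric Binary Channel Discrimination

**Theorem 3 (Query complexity: arbitrary channels).** There is a universal constant $C$ with the following property. Let $p\in(0,1/2]$, $q=1-p$, and $\varepsilon\in(0,p/64]$. Put
$$a=\ln(p/\varepsilon),\qquad b=\ln(q/\varepsilon),\qquad\Delta=\Delta_{a,b}(\mathcal N,\mathcal M).$$
Then
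$$\frac1{44\,\Delta}\ \le\ n^*(p,\mathcal N,q,\mathcal M,\varepsilon)\ \le\ \frac C\Delta\,\min\left\{a,\ \ln\frac a\Delta\right\},\tag{6}$$
with the convention $1/0=+\infty$.

*Proof.* See Appendices A and B. ∎

By the lower bound, $\ln(a/\Delta)\le\ln(44n^*)+\ln a$. This gives the approximation factor stated in the abstract.

**Corollary 4 (Dependence on the priors).** Fix $c\in(0,1/64]$ and let $\varepsilon=cp$. Then $n^*=\Theta(1/\Delta)$ for all channels and all $p\in(0,1/2]$, with constants depending only on $c$.

*Proof.* Here $a=\ln(1/c)$ is constant. ∎

The next result shows that (6) contains the lower bound in (1), up to a factor of 11.

**Proposition 5.** In the setting of Theorem 3,
$$\Delta\le\frac{-\ln\widehat Q_{\lambda_*}(\mathcal N\|\mathcal M)}{2\lambda_*a}.$$

*Proof.* Write $\lambda=\lambda_*=b/(a+b)$, and assume $\widehat Q_\lambda(\mathcal N\|\mathcal M)>0$, since otherwise there is nothing to prove. Simultaneous diagonalization gives linearly independent $x_i\in\mathcal H$ and $u_i,v_i\ge0$ with $VV^\dagger=\sum u_i|x_i\rangle\langle x_i|$ and $WW^\dagger=\sum v_i|x_i\rangle\langle x_i|$.

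Let $K$ have columns $(u_i^\lambda v_i^{1-\lambda})^{1/2}x_i$ for the indices with $u_iv_i>0$. Then $KK^\dagger$ is the weighted geometric mean of the Choi operators. This mean commutes with invertible congruences. Hence a pure input with full-rank marginal $\rho$ on $A$ gives the value $\operatorname{Tr}[\rho\langle K,K\rangle]$ for $\widehat Q_\lambda$. It follows that $\mu:=\lambda_{\min}(\langle K,K\rangle)\ge\widehat Q_\lambda(\mathcal N\|\mathcal M)$.

Let $h$ be analytic, with $h(0)=\lambda$ and with $\operatorname{Re}h$ the harmonic extension of the indicator of $J_\lambda$. Consider the family with columns $u_i^{h(z)/2}v_i^{(1-h(z))/2}x_i$. Its Choi operator is at most $VV^\dagger$ on $J_\lambda$ and at most $WW^\dagger$ elsewhere on $\mathbb T$. Thus $\|K\|_{\lambda,\mathcal N}\le1$, and by symmetry $\|K\|_{1-\lambda,\mathcal M}\le1$.

Now use the pair $(K/\sqrt\mu,K/\sqrt\mu)$ and $s=\lambda a$ in (4), noting that $s/b=1-\lambda$. ∎

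**Corollary 6 (Query complexity: a noisy rotation).** Let $\ell\ge2$ be an integer, $\varphi=\pi/(2\ell)$, $U=\operatorname{diag}(e^{i\varphi},e^{-i\varphi})$, and $u\ge4\ln(8\ell)$. Define
$$\mathcal N(\rho)=(1-e^{-u})\rho+e^{-u}\operatorname{Tr}[\rho]\,I/2,\qquad\mathcal M(\rho)=\mathcal N(U\rho U^\dagger).$$
For $p=1/2$ and $a\ge u$, we have $n^*=\Theta(\ell a/u)$, with universal constants. The lower bound in (1) is $O(a/u)$, and the upper bound in (1) is $\Omega(\ell^2a)$.

*Proof.* Choose $W_i=V_iU$, so that $\|V-W\|_{\rm op}\le\varphi$. Since $WW^\dagger\ge e^{-u}I/2$, we have $\|V-W\|_{\mathcal M}\le2e^{u/2}\varphi$.

Put $\theta=1/u$. By (F1), there is an analytic $\chi$ with $\chi(0)=1$, $|\chi|=e^{-u/2}$ on $J_\theta$, and $|\chi|=e^{1/(2-2\theta)}\le2$ elsewhere on $\mathbb T$. The family $W+\chi(z)(V-W)$ gives $\|V\|_{\theta,\mathcal M}\le1+2\varphi$. Taking $K=K'=V$ and $s=a/u$ in (4) yields $\Delta\le2\varphi u/a$. Theorem 3 now gives the lower bound on $n^*$.

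For the upper bound, pass $|+\rangle$ through $\ell$ consecutive queries and measure in the basis $|\pm\rangle$. The error is at most $\ell e^{-u}\le e^{-u/2}/8$, so a majority vote over $O(a/u)$ runs suffices.

Finally, consider the two sides of (1). With $r=1-e^{-u}$, the input $|+\rangle$ gives
$$\widehat Q_{1/2}(\mathcal N\|\mathcal M)^2\le\frac{1-r^2}{1-r^2\cos^2\varphi}\le2\ell^2e^{-u}\le e^{-u/2}.$$
Data processing gives $Q_{1/2}(\mathcal N\|\mathcal M)\ge\cos^2\varphi$. ∎

**Remark 1 (The factor $\ln a$ cannot be removed from (6)).** Let $\mathcal A,\mathcal B$ be the Kraus spans of the two channels. By [7, Theorem 1], there are pairs with $n^*=\Theta(\ln\ln(1/\varepsilon))$ at $p=1/2$. For these pairs, $I\notin\operatorname{span}(\mathcal A^\dagger\mathcal B)$, and some unit vector $v$ is annihilated by all of $\mathcal A\cap\mathcal B$.

By (F1), finite norms in (4) force $K_i\in\mathcal A$ and $K_i'\in\mathcal B$. Hence $\|\langle K,K'\rangle-I\|$ is bounded away from zero. On $\mathcal A\oplus\mathcal B$, the map $(x,x')\mapsto xv$ vanishes whenever $x=x'$, so $\|xv\|\le c\|x-x'\|_2$ for some $c$. Thus $\langle K,K\rangle\ge I$ implies $1\le c^2d_A\|K-K'\|_{\rm op}^2$.

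Consequently $1/\Delta$ stays bounded as $\varepsilon\to0$, and the upper bound in (6) has the correct order for these pairs.

### 4.2 Asymmetric Channel Discrimination

**Corollary 7.** Let $0<\varepsilon_2\le\varepsilon_1\le1/64$. The bounds (6) hold for $n^*(\mathcal N,\mathcal M,\varepsilon_1,\varepsilon_2)$, with $a=\ln(1/\varepsilon_1)$ and $b=\ln(1/\varepsilon_2)$.

*Proof.* Appendix A assumes only that the two errors are at most $e^{-a}$ and $e^{-b}$. Appendix B achieves half of each. ∎

The case $\varepsilon_1<\varepsilon_2\le1/64$ follows by exchanging the channels.

### 4.3 Estimation by Semidefinite Programs

The standard semidefinite program for the optimal $n$-query protocol has size exponential in $n$. Replacing the analytic functions in (3) by polynomials gives much smaller programs.

**Theorem 8.** In the setting of Theorem 3, suppose $\mathcal N\ne\mathcal M$. Let $\kappa\ge1$ be such that all nonzero eigenvalues of both Choi operators are at least $1/\kappa$. By deciding $O(\ln a\cdot\ln(2n^*))$ semidefinite feasibility problems, one obtains an integer $\hat n$ with
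$$\hat n/880\le n^*\le C\,\hat n\min\{a,\ln(\hat na)\},$$
where $C$ is universal. Each problem has size polynomial in $d_A$, $d_B$, $\ln(1/\varepsilon)$, $\ln n^*$, and $\ln\kappa$.

*Proof.* See Appendix C. ∎

## 5. Conclusion

We characterized the adaptive query complexity of discriminating any two finite-dimensional channels, up to a logarithmic factor, for all priors and all $0<\varepsilon\le p/64$. The characterization also covers asymmetric errors and can be evaluated by small semidefinite programs.

We do not obtain a constant-factor formula for all $\varepsilon$, and Remark 1 shows that such a formula must differ from $1/\Delta$. Our constant $C$ is large and has not been optimized. For classical–quantum channels, the factor-four bounds of [1] remain sharper. Error probabilities close to $p$ and the discrimination of more than two channels are not treated here.

## Appendix A. Proof of Theorem 3: Lower Bound

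A protocol with average error at most $\varepsilon$ has type I and type II errors at most $e^{-a}$ and $e^{-b}$. We show that an $(s,n)$-obstruction $(K,K')$ forces every protocol with these errors to use more than $n/44$ queries. An obstruction exists for every $n<1/\Delta$, so this proves the lower bound.

Suppose that such a protocol uses at most $n/44$ queries. A majority vote over 11 runs uses $j\le n/4$ queries. Its type I error is at most $\binom{11}{6}e^{-6a}\le e^{-4a}$, and its type II error is at most $e^{-4b}$.

Let $\mathsf O$ and $Q$ be the output map and final projection of the repeated protocol. Put $\Psi=\mathsf OK^{\otimes j}$ and $\Phi=\mathsf OK'^{\otimes j}$. Viewed as vectors, these are the results of replacing every query by the Stinespring operator of $K$ or of $K'$. Therefore $\|\Psi\|_2,\|\Phi\|_2\le e^{sj/n}\le e^{s/4}$.

Let $K(z)$ be a family with finite cost in (3), for $\theta=s/a$. Put $g(z)=(I-Q)\mathsf OK(z)^{\otimes j}$, which lies in $H^{2/j}$. Outside $J_\theta$ we have $\|g(z)\|_2\le\|K(z)\|_{\rm op}^j$. On $J_\theta$, writing $K(z)=VC$ gives
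$$\|g(z)\|_2\le\|(I-Q)\mathsf OV^{\otimes j}\|_2\,\|K(z)\|_{\mathcal N}^j\le e^{-2a}\|K(z)\|_{\mathcal N}^j.$$
By (F1) and concavity of the logarithm, $\|(I-Q)\Psi\|_2\le e^{-2a\theta}\|K\|_{\theta,\mathcal N}^j$. The same argument applies to $K'$ and $\mathcal M$. Hence
$$\|(I-Q)\Psi\|_2\le e^{-7s/4},\qquad\|Q\Phi\|_2\le e^{-7s/4}.\tag{7}$$

*First case: $\|\langle K,K'\rangle-I\|\le e^{-s}/n$.* The two vectors initially have inner product one, and the intermediate isometries preserve it. Each query changes it by at most $e^{s/2}e^{-s}/n$. Thus $|\operatorname{Tr}[\Psi^\dagger\Phi]|\ge3/4$. Splitting the inner product with $Q$ and $I-Q$ and using (7) gives $|\operatorname{Tr}[\Psi^\dagger\Phi]|\le2e^{-3s/2}<1/2$, a contradiction.

*Second case: $\langle K,K\rangle\ge I$ and $\|K-K'\|_{\rm op}\le e^{-s}/n$.* Here $\|\Psi\|_2\ge1$. Replacing one query at a time gives $\|\Psi-\Phi\|_2\le je^{s/4}e^{-s}/n\le1/4$. Therefore
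$$1\le\|(I-Q)\Psi\|_2+\|Q\Phi\|_2+\|\Psi-\Phi\|_2\le2e^{-7/4}+\tfrac14<1,$$
again a contradiction. ∎

## Appendix B. Proof of Theorem 3: Upper Bound

Assume $\Delta>0$ and let $n=\lfloor1/\Delta\rfloor+1$. Then there is no $(s,n)$-obstruction for any $s\in[1,a]$. We construct a protocol with errors at most $e^{-a}/2$ and $e^{-b}/2$ that uses $O(n\min\{a,\ln(na)\})$ queries. Throughout, put
$$\alpha=e^{-15a},\qquad\beta=e^{-15b}.$$

### B.1 Probes and duality

For an operator $X$ on $A$, define $\mathsf R_X$ on $\mathcal H$ by $\mathsf R_Xx=xX$. For a vector $\gamma\in A\otimes R$, where $R$ is a reference system, define $\mathsf E_\gamma x=(x\otimes I)\gamma$. Then
$$\operatorname{Tr}[K^\dagger\mathsf R_XK']=\operatorname{Tr}[X\langle K,K'\rangle],\qquad\mathsf E_\gamma^\dagger\mathsf E_{\gamma'}=\mathsf R_{\operatorname{Tr}_R|\gamma'\rangle\langle\gamma|}.$$
For a state $\rho$, we write $\mathsf E_\rho$ for the map given by a purification of $\rho$. The same notation applies on $\mathcal H^{\otimes k}$, where $\mathsf E_\gamma$ is the output map of $k$ parallel queries.

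A *probe* is a linear map $\mathsf P$ from $\mathcal H^{\otimes k}$ to a finite-dimensional Hilbert space. Define
$$\|\mathsf P\|_{\rm pr}^2:=\min\{\operatorname{Tr}\rho:\rho\ge0,\ \mathsf P^\dagger\mathsf P\le\mathsf R_\rho\}.$$
This is a norm, it is submultiplicative under tensor products, and $\|\mathsf PK\|_2\le\|\mathsf P\|_{\rm pr}\|K\|_{\rm op}$. Averaging two states and purifying the average shows that any two probes factor through one unit vector $\gamma$:
$$\mathsf P_i=U_i\mathsf E_\gamma,\qquad\|U_i\|\le\sqrt2\,\|\mathsf P_i\|_{\rm pr}\qquad(i=1,2).\tag{8}$$

Call a family $\mathsf A\in H^\infty$ of probes on $\mathcal H$ *$(\theta,\mathcal N)$-admissible* if, almost everywhere on $\mathbb T$,
$$\|\mathsf A(z)\|_{\rm pr}\le1\ \text{ outside }J_\theta,\qquad\|\mathsf A(z)V\|_2\le1\ \text{ on }J_\theta.$$
Such a family satisfies $\|\mathsf A(z)V\|_2\le1$ on the whole circle and at $z=0$. Let $\mathcal T_{\theta,\mathcal N}$ be the set of operators $\mathsf A(0)^\dagger\mathsf A(0)$ arising from admissible families. Weighted direct sums show that this set is convex.

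**Lemma 9.** For every Kraus matrix $K$,
$$\|K\|_{\theta,\mathcal N}^2\le\sup_{T\in\mathcal T_{\theta,\mathcal N}}\operatorname{Tr}[K^\dagger TK].$$

*Proof.* Call the supremum $\tau$ and assume it is finite. For $\ell\in\mathbb N$, let $\mathcal Q_\ell$ be the set of measurable positive semidefinite functions $Q$ on $\mathbb T$ such that:

- outside $J_\theta$, $Q(z)\le\mathsf R_\rho$ for some state $\rho$ depending on $z$;
- on $J_\theta$, $\operatorname{Tr}[V^\dagger Q(z)V]\le1$ and $Q(z)\le\ell I$.

This set is convex and weak-* compact, and it contains the constant $I/d_A$. Put $f(Q,K(\cdot))=\int\operatorname{Tr}[K(z)^\dagger Q(z)K(z)]$.

Given $Q\in\mathcal Q_\ell$ and $t\in(0,1)$, use (F2) to write $(1-t)Q+tI/d_A=\mathsf A^\dagger\mathsf A$. The family $\mathsf A$ is admissible. The choice $K(z)=\mathsf A(z)^{-1}\mathsf A(0)K$ gives
$$(1-t)f(Q,K(\cdot))\le\|\mathsf A(0)K\|_2^2\le\tau.$$
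The function $f$ is affine and weak-* continuous in $Q$, and convex and continuous in $K(\cdot)$. By Sion's minimax theorem, there is $K_\ell(\cdot)\in H^2$ with $K_\ell(0)=K$ and $f(Q,K_\ell)\le\tau+1/\ell$ for all $Q\in\mathcal Q_\ell$.

The choice $Q=I/d_A$ shows that this sequence is bounded in $H^2$. A weak limit point $K_\infty$ satisfies $K_\infty(0)=K$. By weak lower semicontinuity, $f(Q,K_\infty)\le\tau$ for all $Q\in\bigcup_\ell\mathcal Q_\ell$.

Now maximize over $Q(z)$ pointwise and let $\ell\to\infty$. The maximum equals $\|K_\infty(z)\|_{\rm op}^2$ outside $J_\theta$, and it increases to $\|K_\infty(z)\|_{\mathcal N}^2$ on $J_\theta$. Monotone convergence completes the proof. ∎

Fix $s\in[1,a/4]$ and put $\Lambda=e^{20s}$, $J=J_{s/a}$, and $J'=J_{s/b}$. By (F1), there are $\chi,\chi'\in H^\infty$ with $\chi(0)=\chi'(0)=1$ and
$$|\chi|=\alpha\text{ on }J,\qquad|\chi'|=\beta\text{ on }J',\qquad|\chi|,|\chi'|\le\Lambda\text{ on }\mathbb T.\tag{9}$$
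Indeed, the required constant value of $|\chi|$ outside $J$ is $e^{15s/(1-s/a)}\le\Lambda$, and similarly for $\chi'$.

We use two sets of operators on $\mathcal H^{\otimes k}$. The set $\mathfrak P_k$ consists of the products $\mathsf P^\dagger\mathsf P'$ with $\|\mathsf P\|_{\rm pr},\|\mathsf P'\|_{\rm pr}\le1$. The set $\mathfrak S_k$ of *small* operators consists of those $S$ for which
$$(V^{\otimes k})^\dagger SW^{\otimes k}=G^\dagger\mathsf P'W^{\otimes k}+(\mathsf PV^{\otimes k})^\dagger G'+\Xi\tag{10}$$
for some probes with $\|\mathsf P\|_{\rm pr},\|\mathsf P'\|_{\rm pr}\le1$ and some matrices with $\|G\|_2\le\alpha$, $\|G'\|_2\le\beta$, and $\|\Xi\|_1\le\alpha\beta$.

Weighted direct sums show that both sets are absolutely convex. Tensoring (10) shows that $\mathfrak S_j\otimes\mathfrak P_l\subseteq\mathfrak S_{j+l}$. The singular value decomposition gives $\mathsf R_X\in\|X\|_1\mathfrak P_1$.

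Finally, define the seminorm
$$|X|_s:=\sup\big\{|\operatorname{Tr}[X\langle K,K'\rangle]|:\ \|K\|_{s/a,\mathcal N}\le1,\ \|K'\|_{s/b,\mathcal M}\le1\big\}\le\|X\|_1.$$

**Lemma 10.**

(i) If $|X|_s<\lambda$, then $\mathsf R_X^{\otimes k}\in\lambda^k(\Lambda^2\mathfrak P_k+\Lambda\mathfrak S_k)$ for every $k$.

(ii) There is an $X$ with $\|X\|_1=1$ and real trace such that $\operatorname{Tr}X\ge e^{2s/n}|X|_s+e^{-s}/n$.

*Proof.* (i) By scaling, take $\lambda=1$. Consider the convex set of matrices
$$\begin{pmatrix}T&-\mathsf R_X\\-\mathsf R_X^\dagger&T'\end{pmatrix},\qquad T\in\mathcal T_{s/a,\mathcal N},\quad T'\in\mathcal T_{s/b,\mathcal M}.$$
Suppose it contains no positive semidefinite matrix. Then some nonzero positive semidefinite matrix, which we write as $\binom K{K'}\binom K{K'}^\dagger$, has nonpositive inner product with all its elements. Lemma 9 gives
$$\|K\|_{s/a,\mathcal N}^2+\|K'\|_{s/b,\mathcal M}^2\le2\operatorname{Re}\operatorname{Tr}[X\langle K,K'\rangle],$$
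which contradicts $|X|_s<1$.

Hence one of these matrices is positive semidefinite. It follows that $\mathsf R_X=\mathsf A(0)^\dagger\mathsf B(0)$ for admissible families $\mathsf A$ and $\mathsf B$, after absorbing a contraction into $\mathsf B$.

Split the integral $\mathsf A(0)^{\otimes k}=\int\chi\mathsf A^{\otimes k}$ into the part $\mathsf P$ outside $J$ and the part $\mathsf H$ on $J$. By (9), $\|\mathsf P\|_{\rm pr}\le\Lambda$ and $\|\mathsf HV^{\otimes k}\|_2\le\alpha$. Similarly, $\mathsf B(0)^{\otimes k}=\mathsf P'+\mathsf H'$ with $\|\mathsf P'\|_{\rm pr}\le\Lambda$ and $\|\mathsf H'W^{\otimes k}\|_2\le\beta$. Then $\mathsf P^\dagger\mathsf P'\in\Lambda^2\mathfrak P_k$, and the other three terms of the product sum to an element of $\Lambda\mathfrak S_k$.

(ii) The operators $\langle K,K'\rangle$ subject to the two norm bounds in (5) form an absolutely convex set, by concatenation of columns. Since there is no obstruction, this set misses the ball of radius $e^{-s}/n$ around $I$. Separate the two sets by a functional of trace norm one, and multiply it by a phase to make its trace positive. ∎

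### B.2 Steps between pure pairs

For $\sigma>0$, fix qubit states $\psi_\sigma,\phi_\sigma$ with inner product $1/(1+\sigma)$. We call $\sigma$ their *separation*. By (F4), this pair can be converted exactly, without queries, into any pure pair of separation at most $\sigma$.

A *step from $\sigma$ to $\sigma'$* is a protocol with a qubit input and a qubit output such that:

- with channel $\mathcal N$ and input $\psi_\sigma$, the output is within trace distance $e^{-3a}$ of $\psi_{\sigma'}$;
- with channel $\mathcal M$ and input $\phi_\sigma$, the output is within trace distance $e^{-3b}$ of $\phi_{\sigma'}$.

Every step ends with the following robust version of (F4).

**Lemma 11.** Let $\|\Psi\|_2=\|\Phi\|_2=1$, $\sigma'\ge e^{-4a}$, and $\mu=e^{3a}$. Suppose that $\|I-Z\|\le1/(1+\sigma')$ and
$$\Psi^\dagger Z\Phi=G^\dagger\Phi+\Psi^\dagger G'+\Xi,$$
where $\|G\|_2\le\mu\alpha$, $\|G'\|_2\le\mu\beta$, and $\|\Xi\|_1\le\mu^2\alpha\beta$. Then one channel maps $\Psi\Psi^\dagger$ to within $e^{-3a}$ of $\psi_{\sigma'}$, and $\Phi\Phi^\dagger$ to within $e^{-3b}$ of $\phi_{\sigma'}$.

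*Proof.* Let $w=1+1/\sigma'$, so that $\|Z^{-1}\|\le w$. Put $\Psi_1=\Psi-(Z^{-1})^\dagger G$ and $\Phi_1=Z\Phi-G'$. Then
$$\Psi_1^\dagger\Phi_1=\Xi+G^\dagger Z^{-1}G',\qquad\|\Psi_1^\dagger\Phi_1\|_1\le2w\mu^2\alpha\beta.$$
Apply (F3) to $\Psi_1\Psi_1^\dagger/(\mu\alpha)^2$ and $\Phi_1\Phi_1^\dagger/(\mu\beta)^2$. This gives a projection $Q$ with $\|(I-Q)\Psi_1\|_2\le\sqrt{2w}\,\mu\alpha$ and $\|Q\Phi_1\|_2\le\sqrt{2w}\,\mu\beta$. Since $3w^2\le12e^{8a}\le e^{9a}$ and $a\le b$,
$$\|(I-Q)\Psi\|_2\le3w^2\mu\alpha\le e^{-3a},\qquad\|Z^{-1}QZ\Phi\|_2\le3w^2\mu\beta\le e^{-3b}.$$

Let $\mathcal K_1=\operatorname{ran}Q$ and $\mathcal K_2=Z^{-1}\ker Q$. The matrix $\Phi-Z^{-1}QZ\Phi$ has range in $\mathcal K_2$. Projecting and normalizing the purifications therefore shows that the two states are within $e^{-3a}$ and $e^{-3b}$ of states on $\mathcal K_1$ and $\mathcal K_2$, respectively.

For unit $x\in\mathcal K_1$ and $y\in\mathcal K_2$, we have $\langle x|Z|y\rangle=0$. Hence $|\langle x|y\rangle|\le\|I-Z\|$, and (F4) applies. ∎

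**Lemma 12.** Consider a $k$-query isometric protocol and two input vectors with $\|\psi\|^2=\|\phi\|^2=r$ and $\langle\psi|\phi\rangle=1$. Suppose that their output maps satisfy
$$\mathsf O^\dagger\mathsf O'\in\delta\,\mathfrak P_k+\nu\,\mathfrak S_k.$$
Suppose also that $t:=\sigma+1-r>0$, that $\nu\max\{1,\sqrt{2/t}\}\le e^{3a}$, and that $\sigma':=t/(2\delta)\ge e^{-4a}$. Then there is a $k$-query step from $\sigma$ to $\sigma'$.

*Proof.* Write $\mathsf O^\dagger\mathsf O'=P+S$ as in the hypothesis. Apply (8) once to the two left-hand probes that represent $P$ and $S$, and once to the two right-hand probes. This gives unit vectors $\gamma,\gamma'$ through which these probes factor. In particular, $P=\mathsf E_\gamma^\dagger U\mathsf E_{\gamma'}$ with $\|U\|\le2\delta$.

Convert the input qubit into the pair
$$\frac{\psi\oplus\sqrt t\,\gamma\oplus0}{\sqrt{1+\sigma}},\qquad\frac{\phi\oplus0\oplus\sqrt t\,\gamma'}{\sqrt{1+\sigma}},$$
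which has separation $\sigma$. Run the given protocol in the first summand and parallel queries in the other two. Let $\Psi,\Phi$ be the resulting output matrices under $\mathcal N$ and $\mathcal M$.

With $c=t/(t+2\delta)$, set
$$Z=\begin{pmatrix}cI&0&0\\0&I&-cU/t\\0&0&I\end{pmatrix}.$$
Then $\|I-Z\|\le2\delta/(t+2\delta)=1/(1+\sigma')$, and
$$\Psi^\dagger Z\Phi=\frac c{1+\sigma}(V^{\otimes k})^\dagger SW^{\otimes k}.$$
In (10), $\mathsf PV^{\otimes k}$ is the image of the second block of $\Psi$ under an operator of norm at most $\sqrt{2(1+\sigma)/t}$. The same holds for $\mathsf P'W^{\otimes k}$ and the third block of $\Phi$. The bound on $\nu$ now gives the hypotheses of Lemma 11. ∎

### B.3 Three kinds of step

**Lemma 13 (Doubling).** For every $\sigma\ge e^{-4a}$, there is a step from $\sigma$ to $2\sigma$ with $k=\lceil52e^{40}\rceil n$ queries.

*Proof.* Take $s=1$ and $X$ from Lemma 10(ii). Then $\operatorname{Tr}X-|X|_1\ge1/(en)$. Write $X=H+iY$ with $H,Y$ Hermitian, so that $\operatorname{Tr}Y=0$. Define
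$$\rho(\zeta)=\frac{H+|H|+|Y|+\zeta Y}{c},\qquad c=\operatorname{Tr}X+\|H\|_1+\|Y\|_1\in(0,3].$$
For $\zeta\in[-1,1]$, this is a state. The triangle inequality gives $|\rho(i)|_1\le1-1/(3en)$. For $\zeta=\pm(1-t)+it$ with $0<t\le1$, convexity then gives
$$|\rho(\zeta)|_1\le1-\frac t{3en}<e^{-t/(9n)}.$$

Consider the state $\omega=\frac12\int_{-1}^1\rho(\zeta)^{\otimes k}\,d\zeta$. The integrand is a polynomial, so we may integrate along the segments from $-1$ to $i$ and from $i$ to $1$. Apply Lemma 10(i) at each point of these segments. The total weight is
$$\sqrt2\int_0^1e^{-kt/(9n)}\,dt\le\frac{13n}k.$$
In finite dimensions, an average of points of a convex set lies in that set. Therefore
$$\mathsf R_\omega\in\frac{13n}k\big(e^{40}\mathfrak P_k+e^{20}\mathfrak S_k\big)\subseteq\tfrac14\mathfrak P_k+\mathfrak S_k.$$
Apply Lemma 12 to parallel queries on a purification of $\omega$, with $r=1$, $\delta=1/4$, and $\nu=1$. ∎

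For very large or very small separations, $O(n)$ queries achieve much more than doubling. In the next two lemmas, let
$$\ln(3n)\le s\le a/125,\qquad k=200n,\qquad L:=4kne^s\Lambda^2\le e^{48s}\le e^a.\tag{11}$$

**Lemma 14 (Large separation).** For $\sigma=e^{500s}$, there is a $k$-query step from $\sigma$ to $\sigma^{3/2}$.

*Proof.* Divide the operator of Lemma 10(ii) by its trace. This gives $X$ with
$$\operatorname{Tr}X=1,\qquad\|X\|_1\le ne^s,\qquad|X|_s<e^{-2s/n}.$$
By Lemma 10(i), $\mathsf R_X^{\otimes j}=P_j+S_j$ with $P_j\in e^{-2sj/n}\Lambda^2\mathfrak P_j$ and $S_j\in\Lambda\mathfrak S_j$. Set $P_0=1$ and $S_0=0$.

Fix any state $\rho$, and put $Y=X-\rho$ and $y=2ne^s\ge\|Y\|_1$. Define
$$\Theta=\mathsf R_\rho^{\otimes k}+\sum_{j=1}^kP_{j-1}\otimes\mathsf R_Y\otimes\mathsf R_\rho^{\otimes(k-j)}.$$
If each $P_{j-1}$ were replaced by $\mathsf R_X^{\otimes(j-1)}$, this expression would telescope to $\mathsf R_X^{\otimes k}$. Hence
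$$\Theta=P_k+S_k-\sum_{j=1}^kS_{j-1}\otimes\mathsf R_Y\otimes\mathsf R_\rho^{\otimes(k-j)}\in e^{-360s}\mathfrak P_k+L\,\mathfrak S_k,\tag{12}$$
where we used $\Lambda(1+ky)\le L$.

We next realize $\Theta$ by an adaptive protocol. Write $Y=y\operatorname{Tr}_R|\xi'\rangle\langle\xi|$ with unit vectors $\xi,\xi'$. This is possible by the singular value decomposition, after padding in orthogonal reference subspaces. These vectors are orthogonal because $\operatorname{Tr}Y=0$.

For each $j$, write $P_{j-1}=\Lambda^2\mathsf E_\gamma^\dagger U^\dagger U'\mathsf E_{\gamma'}$ with unit vectors $\gamma,\gamma'$ and isometries $U,U'$. This is possible because every contraction has the form $U^\dagger U'$. Branch $j$ takes a control qubit and acts coherently as follows.

1. On control $|0\rangle$, feed $\gamma$ to the first $j-1$ queries and apply $U$. On control $|1\rangle$, use $\gamma'$ and $U'$.
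2. Apply the isometry $|0\rangle\mapsto\xi$, $|1\rangle\mapsto\xi'$ to the control, and make query $j$ on the result.
3. Feed a purification of $\rho$ to each remaining query.

The output maps $\mathsf O_j,\mathsf O_j'$ for the controls $|0\rangle,|1\rangle$ satisfy
$$\Lambda^2y\,\mathsf O_j^\dagger\mathsf O_j'=P_{j-1}\otimes\mathsf R_Y\otimes\mathsf R_\rho^{\otimes(k-j)}.$$
Add a branch labeled $*$ that feeds a purification of $\rho$ to every query. In the direct sum of all branches, use the inputs
$$\psi=|*\rangle+\Lambda\sqrt y\sum_j|j,0\rangle,\qquad\phi=|*\rangle+\Lambda\sqrt y\sum_j|j,1\rangle.$$
Then $\langle\psi|\phi\rangle=1$, $r=1+L/2$, and $\mathsf O^\dagger\mathsf O'=\Theta$.

By (12), Lemma 12 applies with $t=\sigma-L/2\ge\sigma/2$. It gives separation at least $\sigma e^{360s}/4\ge\sigma^{3/2}$. ∎

**Lemma 15 (Small separation).** For $\sigma=e^{-500s}$, there is a $k$-query step from $\sigma$ to $\sigma^{3/4}$.

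*Proof.* Put $\lambda=e^{-s/n}$ and $\eta=e^{-s}/n$.

*A one-query identity.* Consider the Hermitian forms on $\mathcal H\oplus\mathcal H$ given by
$$t_1\lambda^2\langle x|T|x\rangle+t_2\lambda^2\langle x'|T'|x'\rangle+t_3\eta^{-2}\|\mathsf E_\rho(x-x')\|^2-\|\mathsf E_\omega x\|^2.\tag{13}$$
Here $(t_1,t_2,t_3)$ is a probability vector, $T\in\mathcal T_{s/a,\mathcal N}$, $T'\in\mathcal T_{s/b,\mathcal M}$, and $\rho,\omega$ are states. These forms make up a convex set.

Suppose none of them is positive semidefinite. Separation and Lemma 9, used as in Lemma 10(i), give $(K,K')\ne0$ with
$$0<\max\big\{\lambda^2\|K\|_{s/a,\mathcal N}^2,\ \lambda^2\|K'\|_{s/b,\mathcal M}^2,\ \eta^{-2}\|K-K'\|_{\rm op}^2\big\}\le\lambda_{\min}(\langle K,K\rangle).$$
After rescaling, this pair is an $(s,n)$-obstruction, which is impossible.

So some form (13) is positive semidefinite. Let $\mathsf A,\mathsf B$ be admissible families for its operators $T,T'$. There is then a row contraction $[U_1\ U_2\ U_3]$ such that, for all $x,x'$,
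$$\mathsf E_\omega x=\mathsf A_1(0)x+\mathsf B_1(0)x'+\sqrt{t_3}\,\eta^{-1}U_3\mathsf E_\rho(x-x'),$$
where $\mathsf A_1=\lambda\sqrt{t_1}\,U_1\mathsf A$ and $\mathsf B_1=\lambda\sqrt{t_2}\,U_2\mathsf B$. Taking first $x=x'$ and then $x=0$ gives
$$\mathsf E_\omega=\mathsf A_1(0)+\mathsf B_1(0),\qquad\|\mathsf B_1(0)\|_{\rm pr}\le\eta^{-1}.\tag{14}$$

Let $\mathsf F(z,w)=\mathsf A_1(z)+\mathsf B_1(w)$. Since $[U_1\ U_2]$ is a contraction, $\mathsf F^\dagger\mathsf F\le\lambda^2(t_1\mathsf A^\dagger\mathsf A+t_2\mathsf B^\dagger\mathsf B)$. Consequently,
$$\begin{aligned}\|\mathsf F\|_{\rm pr}&\le\lambda&&\text{for }z\notin J,\ w\notin J',\\ \|\mathsf FV\|_2&\le1&&\text{for }z\in J,\ w\notin J',\\ \|\mathsf FW\|_2&\le1&&\text{for }z\notin J,\ w\in J'.\end{aligned}\tag{15}$$

*A $k$-query identity.* By (14) and telescoping, $\mathsf E_\omega^{\otimes k}=\mathsf F^{\otimes k}+\mathsf D+\mathsf D'$, where
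$$\mathsf D(z,w)=\sum_{j=1}^k\mathsf F^{\otimes(j-1)}\otimes\big(\mathsf A_1(0)-\mathsf A_1(z)\big)\otimes\mathsf E_\omega^{\otimes(k-j)},$$
and $\mathsf D'$ is the same sum with $\mathsf B_1(0)-\mathsf B_1(w)$ in the middle.

Integrate this identity against $\chi(z)\chi'(w)$ over $z\notin J$ and $w\notin J'$. Then divide by the integral of that weight, whose modulus is at least $(1-\alpha)(1-\beta)\ge1/2$. The three terms give
$$\mathsf E_\omega^{\otimes k}=\mathsf P+\mathsf H+\mathsf H'.\tag{16}$$
Put $c=\sigma^{1/4}=e^{-125s}$. By (9), (14), and (15),
$$\|\mathsf P\|_{\rm pr}\le2\Lambda^2\lambda^k=2e^{-160s}\le c,\qquad\|\mathsf H'\|_{\rm pr}\le2\Lambda^2k(\eta^{-1}+1)\le L.$$

The function $\mathsf D$ is analytic in $z$ and vanishes at $z=0$. The integral of $\chi\mathsf D$ outside $J$ is therefore minus its integral over $J$. For $z\in J$ and $w\notin J'$, (15) gives $\|\mathsf DV^{\otimes k}\|_2\le2k$. The same reasoning applies to $\mathsf D'$ in the variable $w$. Hence
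$$\|\mathsf HV^{\otimes k}\|_2\le4k\Lambda\alpha\le L\alpha,\qquad\|\mathsf H'W^{\otimes k}\|_2\le L\beta.\tag{17}$$

*The protocol.* By (8), $\mathsf P=U\mathsf E_\gamma$ and $\mathsf H'=U'\mathsf E_\gamma$, where $\|U\|\le\sqrt2\,c$ and $\|U'\|\le\sqrt2\,L$. Let $\Omega$ be the $k$th tensor power of the purification of $\omega$. Convert the input qubit into the normalized versions of
$$\Omega\oplus c\gamma\oplus c^2\gamma\oplus0,\qquad\Omega\oplus c\gamma\oplus0\oplus c^2\gamma.$$
This is possible because their separation is $c^4/(1+c^2)\le\sigma$. Make $k$ parallel queries, and let $\Psi,\Phi$ be the output matrices. Define
$$\Pi(v_1,v_2,v_3,v_4)=\big(U'v_2/c+Uv_3/c^2,\ v_3/c,\ v_3,\ 0\big),\qquad\|\Pi\|\le5L/c.$$
By (16), and up to a normalization factor of at most one,
$$(I-\Pi)\Psi=(\mathsf HV^{\otimes k},0,0,0),\qquad\Pi\Phi=(\mathsf H'W^{\otimes k},0,0,0).$$

Put $m=11L/c$ and $Z=(I-\Pi^\dagger+\Pi)/m^2$. Then $Z+Z^\dagger=2I/m^2$ and $\|Z\|\le1/m$. It follows that
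$$\|I-Z\|\le\sqrt{1-m^{-2}}\le\frac1{1+1/(2m^2)}.$$
Moreover,
$$\Psi^\dagger Z\Phi=m^{-2}\big[((I-\Pi)\Psi)^\dagger\Phi+\Psi^\dagger\Pi\Phi\big].$$
By (11) and (17), Lemma 11 applies. It gives separation
$$\frac1{2m^2}=\frac{\sqrt\sigma}{242L^2}\ge\sigma^{3/4}.\qquad∎$$

### B.4 The complete protocol

Set $\sigma=e^{-4a}$ and prepare $\phi_\sigma$. Under $\mathcal M$, this is the intended input. Under $\mathcal N$, it is within trace distance $\sqrt{2\sigma}=\sqrt2\,e^{-2a}$ of the intended input $\psi_\sigma$.

Let $x_0=500\ln(3n)$. Until $\sigma\ge e^a$, apply:

- Lemma 15 if $\ln\sigma\le-x_0$;
- Lemma 13 if $|\ln\sigma|<x_0$;
- Lemma 14 if $\ln\sigma\ge x_0$.

Since $|\ln\sigma|\le4a$ at the start of each step, condition (11) holds whenever it is needed. At the end, measure the projection onto $\phi_\sigma$ and guess $\mathcal M$ if that outcome occurs.

*Errors.* Every step at least doubles $\sigma$, so there are at most $5a/\ln2+1\le8a$ steps. Trace distance errors add under composition. The type I error is therefore at most
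$$\sqrt2\,e^{-2a}+8ae^{-3a}+e^{-2a}\le e^{-a}/2.$$
The type II error is at most $8ae^{-3b}\le e^{-b}/2$. The average error is thus at most $\varepsilon$.

*Queries.* Lemma 13 is used $O(\min\{a,\ln(3n)\})$ times. Lemmas 14 and 15 change $|\ln\sigma|$ by a constant factor, so they are used $O(\ln a)$ times. Each step makes $O(n)$ queries, for a total of $O(n\min\{a,\ln(na)\})$.

Finally, $\Delta\le e$ implies $n\le4/\Delta$ and $a/\Delta\ge3/2$. This gives the upper bound in (6). ∎

## Appendix C. Proof of Theorem 8

For any $n\in\mathbb N$, the protocol of Appendix B uses the absence of $(s,n)$-obstructions only for $s=1$ and for the values $|\ln\sigma|/500$ at which Lemmas 14 and 15 are applied. These values form an explicit set $\mathcal I(n)\subset[1,a/4]$ of size $O(\ln a)$.

Let $D$ be the least positive integer with
$$\sqrt{\kappa d_A}\,(2D+1)e^{-D/(2b^2)}\le\frac1{2n}.\tag{18}$$
Then $D=O(b^2\ln(\kappa d_Abn))$. Let $\mathrm P(s,n)$ be the problem of finding Kraus-matrix polynomials $K(z),K'(z)$ of degree at most $D$ such that
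$$\begin{gathered}\|K(z)\|_{\rm op},\ \|K'(z)\|_{\rm op}\le e^{2s/n}\ \text{ on }\mathbb T,\\ \|K(z)\|_{\mathcal N}\le e^{2s/n}\ \text{ on }J_{s/(2a)},\qquad\|K'(z)\|_{\mathcal M}\le e^{2s/n}\ \text{ on }J_{s/(2b)},\\ d(K(0),K'(0))\le e^{-s}/n.\end{gathered}\tag{19}$$

*Semidefinite form.* Stack all the coefficients into one matrix $Y$. For each of the two alternatives in the definition of $d$, the conditions (19) are linear matrix inequalities in $YY^\dagger$. This is an arbitrary positive semidefinite matrix of order $2(D+1)d_Ad_B$.

The conditions that depend on $z=e^{it}$ say that Hermitian trigonometric polynomials are positive semidefinite on arcs. Cover $\mathbb T$ by two semicircles, center each arc at $t=0$, and substitute $x=\tan(t/2)$. After clearing denominators, each condition says that a matrix polynomial of degree at most $2D$ is positive semidefinite on an interval $[u,v]$.

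By the matrix Markov–Lukács theorem [15], this holds exactly when the polynomial equals $S_0+(x-u)(v-x)S_1$, where $S_0$ and $S_1$ are sums of Hermitian squares of degrees at most $2D$ and $2D-2$. Thus $\mathrm P(s,n)$ amounts to two semidefinite feasibility problems of size polynomial in $D$, $d_A$, and $d_B$.

*Feasibility implies $n^*\ge n/440$.* A solution of (19) gives an $(s,n/2)$-obstruction for the parameters $(2a,2b)$. A majority vote over five runs reduces errors $(e^{-a},e^{-b})$ to at most $(e^{-2a},e^{-2b})$. Appendix A therefore gives $5n^*\ge n/88$.

*An $(s,n)$-obstruction implies feasibility.* Take a nearly optimal family $K(z)$ in (3). Let $w(z)$ be its boundary norm plus a small positive constant, and let $h$ be the outer function with modulus $w$. Multiplying the family by $h(0)/h(z)$ preserves its value at zero. Since $h(0)\le(\int w^2)^{1/2}$, we may thus assume that its boundary norms in (3) are at most $e^{3s/(2n)}$ almost everywhere.

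By (F1), the columns of $K(z)$ lie in the Kraus span of $\mathcal N$. Hence $\|K(z)\|_{\mathcal N}\le\sqrt{\kappa d_A}\,\|K(z)\|_{\rm op}$ on the whole circle.

Convolve this family with the probability density proportional to $\cos^{2D}(t/2)$. The result is a polynomial of degree at most $D$ with the same value at zero. The bound on $\|\cdot\|_{\rm op}$ is preserved by convexity.

The normalizing constant of the density is $4^{-D}\binom{2D}D\ge1/(2D+1)$. Its mass on $|t|>\pi/(2b)$ is therefore at most $(2D+1)e^{-D/(2b^2)}$. A rotation by at most $\pi/(2b)$ keeps $J_{s/(2a)}$ inside $J_{s/a}$. By (18), the polynomial has $\mathcal N$-norm at most
$$e^{3s/(2n)}\left(1+\frac1{2n}\right)\le e^{2s/n}$$
on $J_{s/(2a)}$. Treating $K'$ in the same way gives (19).

*The estimate.* Let $\hat n$ be the first of $n=1,2,4,\dots$ for which $\mathrm P(s,n)$ is infeasible for every $s\in\mathcal I(n)$. It exists because $n^*<\infty$ for distinct channels.

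Either $\hat n=1$ or some problem at $\hat n/2$ is feasible. In both cases $n^*\ge\hat n/880$. There is no $(s,\hat n)$-obstruction for $s\in\mathcal I(\hat n)$, so Appendix B gives $n^*\le C\hat n\min\{a,\ln(\hat na)\}$. The number of problems considered is $O(\ln a\cdot\ln(2n^*))$. ∎
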